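# A Short Proof of Eventual Feasibility in the Exponential Penalty Method for Convex–Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite convex–concave function whose variables are restricted by finitely many convex inequalities, with bounded feasible sets that satisfy the Slater condition. Strodiot and Nguyen (Ref. 1) showed that, if each constraint $g\le 0$ is replaced by a penalty $\exp(rg)/s$, with $s\ge 1$ and $r/s\to+\infty$, then the penalized saddle points are eventually feasible. We prove this theorem, under the same hypotheses, by comparing function values along one segment ending at a Slater point. The proof uses no subgradients, directional derivatives, multipliers, or prior bound on the penalized saddle points. It also gives strict feasibility and an explicit threshold for $r/s$.

**Key Words.** Saddle points, exponential penalties, Slater condition, strict feasibility, nondifferentiable optimization.

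## 1. Introduction

Zero-sum games and Lagrangian duality both lead to the search for a saddle point of a function $f$ on a product $X\times Y$. By this we mean a pair $(\bar x,\bar y)\in X\times Y$ with

$$f(\bar x,y)\le f(\bar x,\bar y)\le f(x,\bar y)\qquad\text{for all }(x,y)\in X\times Y.$$

When $X$ and $Y$ are described by inequalities, a penalty method moves the inequalities into the payoff and solves the resulting unconstrained problems. Their solutions, called trial solutions, may violate the constraints.

For differentiable programs, Murphy (Ref. 2) showed that suitable exponential penalties produce only finitely many infeasible trial solutions. The main theorem of Strodiot and Nguyen (Ref. 1, Theorem 4.1) extends this property to nondifferentiable convex–concave problems with bounded feasible sets satisfying the Slater condition. A more recent result of the same kind is due to Tatarenko and Nedić (Ref. 3, Proposition 1). It concerns convex minimization with linear constraints and a Huber-type penalty, and it rests on Hoffman's error bound and on subgradient estimates.

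The only earlier proof of the minimax statement known to us is that of Ref. 1, which has three stages. The subgradients of $f$ are first bounded uniformly on compact sets. The trial solutions are then confined to a compact set, through four claims and a lemma of Evans, Gould, and Tolle (Ref. 4). Finally, directional derivatives are estimated on the boundary of the feasible set, with the constraints divided into three classes.

Here these stages are replaced by one comparison. Starting from a point that is not strictly feasible, we move both variables toward a Slater point by a step of prescribed length. The decrease in the penalty exceeds the possible cost in terms of $f$, so the starting point is not a saddle point. This works however far the point lies from the feasible set. No result of Refs. 1–4 is used.

Several ingredients are borrowed. The direction toward a Slater point already appears in Ref. 1, and Ref. 3, Lemma 3, associates with each infeasible point a comparison point inside the feasible set. The interpolation behind inequality (7) below is classical in the theory of exact penalties and error bounds; see Zangwill (Ref. 5), Robinson (Ref. 6), and Bertsekas (Ref. 7). The function (2) is that of Nikaidô and Isoda (Ref. 8) with one argument fixed, and (5) is the usual log-sum-exp estimate. Our contribution is to combine these through a finite step in both variables, which makes localization and differentiation unnecessary.

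Section 2 fixes the setting. Section 3 deals with the existence of trial solutions and states the only lemma. Section 4 presents the feasibility theorem, and Section 5 collects the proofs. Our terminology follows Rockafellar (Ref. 9).

## 2. Problem Statement and Assumptions

The data are functions $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$, $g_1,\dots,g_p:\mathbb R^n\to\mathbb R$, and $h_1,\dots,h_q:\mathbb R^m\to\mathbb R$. Put

$$C_0=\{x\mid g_i(x)\le 0\text{ for all }i\},\qquad D_0=\{y\mid h_j(y)\le 0\text{ for all }j\},$$

and write $C_0^0$, $D_0^0$ for the sets defined by the corresponding strict inequalities.

**Problem (P).** Determine a saddle point of $f$ on $C_0\times D_0$.

Throughout, the data satisfy the hypotheses of Ref. 1, Theorem 4.1:

(A1) $f(\cdot,y)$ is convex for each $y$, and $f(x,\cdot)$ is concave for each $x$;

(A2) every $g_i$ and every $h_j$ is convex;

(A3) $C_0\times D_0$ is bounded;

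(A4) $C_0^0\times D_0^0$ is nonempty (Slater condition).

Given parameters $r(k)\ge s(k)\ge 1$, $k=1,2,\dots$, the penalized payoff is

$$F_k(x,y)=f(x,y)+\frac1{s(k)}\Big\{\sum_{i=1}^p \exp[r(k)g_i(x)]-\sum_{j=1}^q\exp[r(k)h_j(y)]\Big\}.\tag{1}$$

It is finite and convex–concave. The trial solutions are the solutions of the next problem.

**Problem (P$_k$).** Determine a saddle point of $F_k$ on $\mathbb R^n\times\mathbb R^m$.

We quote two textbook facts. The second is needed only for the existence of trial solutions.

(F1) A finite convex function on a Euclidean space is continuous (Ref. 9, Corollary 10.1.1).

(F2) A real convex–concave function on a product of two nonempty compact convex subsets of Euclidean spaces, continuous in each variable, has a saddle point on that product (Ref. 10, Chapter 6, Proposition 2.1).

For $z=(x,y)$, let

$$c(z)=\max\{g_1(x),\dots,g_p(x),h_1(y),\dots,h_q(y)\},\qquad N=p+q.$$

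The function $c$ is convex, with $C_0\times D_0=\{c\le0\}$ and $C_0^0\times D_0^0=\{c<0\}$. Fix $(a,b)\in C_0^0\times D_0^0$, put $\gamma=-c(a,b)>0$, and define

$$\varphi(x,y)=f(a,y)-f(x,b).\tag{2}$$

As the sum of a concave function of $y$ and a concave function of $x$, the function $\varphi$ is jointly concave. It vanishes at $(a,b)$. By (F1) and (A3), $\varphi$ is continuous and $C_0\times D_0$ is compact, so we may fix $M\ge1$ with

$$\varphi(z)\le M\qquad\text{whenever }c(z)\le 0.\tag{3}$$

The constants $N$, $\gamma$, and $M$ do not depend on $k$. Our results hold for every $k$ such that

$$r(k)/s(k)>(2M/\gamma)\log(2N).\tag{4}$$

## 3. Existence of Trial Solutions

We first record that Problem (P$_k$) is solvable in the range (4).

**Theorem 3.1.** Under (A1)–(A4), Problem (P$_k$) has a solution for every $k$ satisfying (4).

**Comment.** Fact (F2) supplies a saddle point of $F_k$ on $C_0\times D_0$. It solves Problem (P$_k$) provided that no constraint is active there. The following lemma guarantees this, and it also yields the main result.

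**Lemma 3.1.** Assume (A1)–(A4) and (4). Let $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ be convex sets with $(a,b)\in X\times Y$. Then every saddle point $z$ of $F_k$ on $X\times Y$ satisfies $c(z)<0$.

## 4. Main Result

The next statement contains Theorem 4.1 of Ref. 1.

**Theorem 4.1.** Assume (A1)–(A4). For every $k$ satisfying (4), all solutions of Problem (P$_k$) belong to $C_0^0\times D_0^0$. In particular, if $r(k)/s(k)\to+\infty$, then for all sufficiently large $k$ trial solutions exist and every one of them is strictly feasible.

**Comment.** The sequence $s(k)$ may be bounded or unbounded, and $r(k)/s(k)$ may diverge arbitrarily slowly. Neither uniqueness of the trial solutions nor a growth condition on $f$ is required.

**Remark 4.1.** The factor $M/\gamma$ in (4) has the right order for $N=2$. Given $M\ge1$ and $\gamma>0$, take $n=m=1$, $a=b=0$, and

$$f(x,y)=(M/2)(y-x),\qquad g_1(x)=\gamma(|x|-1),\qquad h_1(y)=\gamma(|y|-1).$$

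Then (3) holds, and $F_k(x,y)=\psi(x)-\psi(y)$, where

$$\psi(x)=-Mx/2+\exp[r(k)\gamma(|x|-1)]/s(k)$$

is convex and coercive. If $r(k)/s(k)<M/(2\gamma)$, then $\psi'(1)<0$. All minimizers of $\psi$ then exceed $1$, so the trial solutions are infeasible.

## 5. Proofs of the Theorems and the Lemma

**Proof of Theorem 3.1.** By (F1) and (F2), $F_k$ has a saddle point $(x,y)$ on $C_0\times D_0$. Lemma 3.1, proved next, gives $c(x,y)<0$, so $(x,y)$ is interior to $C_0\times D_0$. Thus $x$ is a local minimizer of the convex function $F_k(\cdot,y)$, and hence a global one. Likewise, $y$ is a global maximizer of $F_k(x,\cdot)$. □

**Proof of Lemma 3.1.** Write $r=r(k)$, $s=s(k)$, and

$$E(x,y)=\sum_{i=1}^p e^{rg_i(x)}+\sum_{j=1}^q e^{rh_j(y)}.$$

The largest of these $N$ positive terms is $e^{rc(x,y)}$, so

$$e^{rc}\le E\le Ne^{rc}.\tag{5}$$

Suppose that $z=(x,y)$ is a saddle point of $F_k$ on $X\times Y$ with $u=c(z)\ge0$. For $0\le t\le1$, the point $z_t=(x_t,y_t)=(1-t)z+t(a,b)$ lies in $X\times Y$, and convexity of $c$ gives

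$$c(z_t)\le u-t(u+\gamma).\tag{6}$$

Put $\lambda=\gamma/(u+\gamma)\in(0,1]$. By (6), $c(z_{1-\lambda})\le0$. Since $\varphi$ is concave and $\varphi(a,b)=0$, it follows from (3) that

$$\lambda\varphi(z)\le\varphi(z_{1-\lambda})\le M.\tag{7}$$

Now take the step $t=\lambda/(2Ms)\in(0,1)$. By (A1),

$$f(x_t,y)\le(1-t)f(x,y)+tf(a,y),\qquad f(x,y_t)\ge(1-t)f(x,y)+tf(x,b).$$

The saddle property gives $F_k(x,y_t)\le F_k(x_t,y)$. Expanding this by (1), and then using the two preceding inequalities and (7), we get

$$E(z)-E(z_t)\le s\,[f(x_t,y)-f(x,y_t)]\le st\,\varphi(z)\le 1/2.$$

However, (6) gives $c(z_t)\le u-\gamma/(2Ms)$. Hence, by (5), (4), and $u\ge0$,

$$E(z)-E(z_t)\ge e^{ru}\big[1-Ne^{-r\gamma/(2Ms)}\big]>e^{ru}/2\ge1/2,$$

a contradiction. □

**Proof of Theorem 4.1.** The first assertion is Lemma 3.1 with $X=\mathbb R^n$ and $Y=\mathbb R^m$. If $r(k)/s(k)\to+\infty$, then (4) holds for all large $k$, and Theorem 3.1 provides trial solutions for these $k$. □

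## 6. Conclusions

Under its original hypotheses, the feasibility theorem of Strodiot and Nguyen follows from two estimates of the decrease in the penalty over a single step toward a Slater point. The argument gives strict feasibility beyond the explicit threshold (4). Together with the minimax theorem on compact sets, it also shows that trial solutions exist beyond that threshold. The Slater point is essential to the argument, and the separate results of Ref. 1 that dispense with the Slater condition are not reproved here.
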